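# A Faster Approximation Scheme for Knapsack Solutions with Cardinality Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A knapsack solution is *α-robust* if, for every $k$, its $k$ most valuable items are worth at least $\alpha$ times the best knapsack solution with at most $k$ items. Kakimura, Makino, and Seimi showed that a solution whose robustness is within a factor $1-\varepsilon$ of the maximum can be found in $O(n^4\varepsilon^{-1}\log(n/\varepsilon))$ time, where $n$ is the number of items.

We obtain the same guarantee deterministically with $O(n\log n+\varepsilon^{-5/2-\gamma})$ arithmetic operations, for every fixed $\gamma>0$. The dependence on $n$ thus drops from quartic to nearly linear, and it is added to the dependence on $\varepsilon$ instead of being multiplied by it.

## 1 Introduction

An instance $I=(E,p,w,C)$ of the *knapsack problem* (KP) consists of a set $E$ of $n$ items, nonnegative integer prices $p_i$ and weights $w_i$, and an integer capacity $C$. We write $p(X)$ and $w(X)$ for the total price and weight of $X\subseteq E$, and call $X$ a *knapsack solution* if $w(X)\le C$. Without loss of generality, every item fits by itself and some price is positive.

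The running time of fully polynomial time approximation schemes (FPTASs) for KP has been reduced many times. Chen, Lian, Mao, and Zhang [6] and Mao [14] reached $\tilde O(n+\varepsilon^{-2})$, where $\tilde O$ hides powers of $\log(n/\varepsilon)$. Recently the exponent was reduced to that of $(\min,+)$-convolution [7].

In the *$k$-item knapsack problem*, at most $k$ items may be chosen. We denote its optimal value by $f(k)$. Caprara, Kellerer, Pferschy, and Pisinger [4] gave the first FPTAS for it. The scheme of Li and Lee [13] takes $\tilde O(n+\min\{k,1/\varepsilon\}^2\varepsilon^{-2})$ time, which is $\tilde O(n+\varepsilon^{-4})$ for large $k$.

Suppose now that $k$ is revealed only after a solution has been chosen. Let $p_{\le k}(X)$ be the sum of the $k$ largest prices in $X$, or $p(X)$ if $|X|<k$. The *robustness* of a knapsack solution $X$ and that of the instance are
$$\alpha(X)=\min_{k\ge1}\frac{p_{\le k}(X)}{f(k)},\qquad \alpha(I)=\max_{w(X)\le C}\alpha(X).$$
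A solution attaining $\alpha(I)$ is *max-robust*.

This notion is due to Hassin and Rubinstein [9]. Kakimura, Makino, and Seimi [10] proved that finding a max-robust knapsack solution is weakly NP-hard, and gave an FPTAS with running time $O(n^4\varepsilon^{-1}\log(n/\varepsilon))$. We know of no later improvement of this bound. Subsequent work has concerned probability distributions over solutions: Kobayashi and Takazawa [12] bounded their robustness, and Kawase and Sumita [11] gave an FPTAS for the best distribution. Those results do not approximate the best single solution.

In this paper, we show that for every fixed $\gamma>0$, a knapsack solution $X$ with $\alpha(X)\ge(1-\varepsilon)\alpha(I)$ can be found deterministically in time
$$O\bigl(n\log n+\varepsilon^{-5/2-\gamma}\bigr).$$
For example, at $\varepsilon=1/n$ this is $O(n^{5/2+\gamma})$, whereas the bound of [10] is $O(n^5\log n)$. For very small $\varepsilon$ we add an elementary $\tilde O(n^3/\varepsilon)$ variant, so that at least a factor $n$ is saved, up to logarithms, for all $n$ and $\varepsilon$. Time means the number of arithmetic operations, including floors and comparisons, on numbers whose length is logarithmic in $n$, $1/\varepsilon$, and the input values. The hidden constant grows rapidly as $\gamma\to0$, and we do not claim that the exponent $5/2$ is optimal.

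From [10] we keep the outer framework of price rounding, dynamic programming in order of price, and binary search on the robustness. Our dynamic program, however, processes a whole interval of prices in one step, using a convex relaxation of the items in it. We show that every solution can be followed with $\tilde O(\varepsilon^{-1/2})$ such steps, and that short intervals are needed only for states in a correspondingly thin region. The relaxations are then rounded together, so that their errors do not accumulate. Convexity was used earlier to process items of equal price, for example in [5, 13], and the relaxation with two fractional variables appears in [4].

Section 2 supplies a convolution subroutine, and Section 3 constructs the relaxations. Section 4 contains the dynamic program, which is the core of the paper. Section 5 derives the FPTAS.

## 2 Convolution with a Convex Function

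In this section, we prove the following auxiliary fact. It serves only as a tool, and the proof is included to keep the paper self-contained. Fix $\gamma\in(0,1)$. All constants may depend on $\gamma$, and the notation is local to this section.

**Proposition 2.1.** *Let $R$ be a rational parallelogram, and let $X,Y\subseteq\mathbb Z^2$ be nonempty sets, each contained in a given translate of $R$. Let $A:Y\to\mathbb Q$, and let $\varphi:\mathbb R^2\to\mathbb R$ be convex, with an oracle returning its value and a subgradient. Then*
$$B(x)=\min_{y\in Y}\{A(y)+\varphi(x-y)\}\qquad(x\in X),$$
*together with minimizers, can be computed with $O((\operatorname{area}R+|X|+|Y|)^{1+\gamma})$ operations and oracle calls.*

The one-dimensional case is Monge matrix searching [1]. For the plane we borrow the exchange inequality of optimal transport [8], Caffarelli's centered sections [3], and an extremal choice in the style of Wolff's two-ends reduction [17].

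We first describe one level of the recursion. Apply a linear map and translate $X$ and $Y$ separately, so that both lie in $[0,1]^2$, and transform $\varphi$ accordingly. Place a square grid of constant mesh $h$ on $D=[-2,2]^2$, where $1/h$ is an integer, and cut each square into two triangles.

Let $\varphi^+$ be the linear interpolation of $\varphi$ on these triangles. Let $\varphi^-$ be the maximum of the supporting affine functions returned at the grid points. Then $\varphi^-\le\varphi\le\varphi^+$ on $D$, with equality at the grid points. Define $B^+$ as $B$, with $\varphi^+$ in place of $\varphi$.

Call $(x,y)\in X\times Y$ *live* if $A(y)+\varphi^-(x-y)<B^+(x)$. For each $x$, either a minimizer for $B^+(x)$ is also a minimizer for $B(x)$, or every optimal pair $(x,y)$ is live.

A *cell* is a product of two grid squares in $[0,1]^2$, and it is live if it contains a live pair. A *block* is a product of two translates of one parallelogram, and its *area* is the area of that parallelogram.

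**Lemma 2.2.** *There is $h=h(\gamma)$ such that the live cells can always be covered by finitely many blocks whose areas $a_j$ satisfy $\sum_j a_j^{1+\gamma}<1/2$.*

The shapes of the blocks come from the next lemma.

**Lemma 2.3.** *Let $\psi$ be continuous and strictly convex on $D$, let $u\in[-1,1]^2$, and let $0<a\le1/2$. There is an affine function $\ell$ such that $S=\{v\in D:\psi(v)\le\ell(v)\}$ has area $a$ and*
$$u\pm(v-u)/2\in S\qquad(v\in S).\tag{1}$$
*Moreover, $u+T\subseteq S$ for some origin-symmetric parallelogram $T$ of area at least $a/8$.*

*Proof.* For $g\in\mathbb R^2$, let $\Psi(g)$ be the maximum of $\int_S(g\cdot(v-u)-\psi(v))\,dv$ over sets $S\subseteq D$ of area $a$. The maximum is attained by the sublevel set $S_g$ of $\psi(v)-g\cdot v$ that has area $a$. This set exists and varies continuously with $g$, because all level sets have area zero. Thus the convex function $\Psi$ has the continuous subgradient $\int_{S_g}(v-u)\,dv$, and is differentiable.

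Taking for $S$ a disc centered at $u+g/(2|g|)$ gives $\Psi(g)\ge a|g|/2-a\max_D|\psi|$. Hence $\Psi$ has a minimizer $g$, and $S=S_g$ has centroid $u$. The centroid of a planar convex body divides every chord through it in a ratio of at most $2:1$, which gives (1).

By (1), the set $K=(S-u)\cap(u-S)$ has area at least $a/4$. Choose $e,e'\in K$ maximizing $|\det(e,e')|$. Then $K\subseteq[-1,1]e+[-1,1]e'$, so $T=\operatorname{conv}\{\pm e,\pm e'\}$ has at least half the area of $K$. □

*Proof of Lemma 2.2.* Define constants by
$$(6s_0)^{\gamma/2}=\tfrac1{24},\quad s_1=\frac{s_0^2}{32},\quad s_2=\frac{s_0s_1}{64},\quad \lambda=\frac{s_2^2}{2},\quad \zeta=\frac{\lambda}{16}.$$
We will take $a$ small in terms of $\gamma$, and then $h$ small in terms of $a$ and $\gamma$.

Choose a live pair $(x_i,y_i)$ in each live cell, and put $u_i=x_i-y_i$ and $m_i=(x_i+y_i)/2$. Liveness gives $A(y_i)+\varphi^-(u_i)<A(y_k)+\varphi^+(x_i-y_k)$. Adding the same inequality with $i$ and $k$ exchanged, we obtain
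$$\psi(u_i)+\psi(u_k)<\varphi^+(x_i-y_k)+\varphi^+(x_k-y_i)\qquad\text{for all }i,k,\tag{2}$$
where $\psi(v)=\varphi^-(v)+\theta|v|^2$ and $\theta>0$ is sufficiently small. Let $\ell_i,S_i,T_i$ be given by Lemma 2.3 for $\psi$, $u_i$, and $a$.

Scan the indices, and keep $i$ unless $(x_i,y_i)\in(x_j+T_j)\times(y_j+T_j)$ for a previously kept $j$. Each $T_j$ contains a disc of radius $\Omega(a)$ about the origin. For small $h$, the blocks $(x_j+2T_j)\times(y_j+2T_j)$ of the kept indices therefore cover all live cells. Their areas are at most $4a$. It suffices to show that $O(a^{-1-\gamma/2})$ indices are kept, since the sum in the lemma is then $O(a^{\gamma/2})$.

The sets $m_i+\zeta T_i$ lie in $D$ and have area $\Omega(a)$. It is thus enough to show that each point $z$ lies in $m_i+\zeta T_i$ for only $O(a^{-\gamma/2})$ kept indices $i$. Among the nonempty sets of such indices, choose $F$ maximizing
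$$|F|/(\operatorname{area}Q)^{\gamma/2},\qquad\text{where } Q=\operatorname{conv}\bigcup_{i\in F}S_i.$$
The number of such indices is at most $(16/a)^{\gamma/2}|F|$. We prove that $|F|=O(1)$.

*Normalization.* By John's theorem, we can change the Euclidean structure so that $Q$ contains a disc of radius $1/2$ and lies in a disc of radius $1$. From now on, lengths and areas refer to this structure. For $i,k\in F$ we have $|m_i-m_k|\le2\zeta$. Grid triangles have diameter $O(h/a)$, which we make at most $\lambda/4$. The points of $Q$ within distance $s_0$ of a line have area at most $4s_0\le6s_0\operatorname{area}Q$. The choice of $F$ therefore gives:

(N) For any line, at most $|F|/24$ of the sets $S_i$, $i\in F$, lie within distance $s_0$ of it.

Suppose that the common area of the $S_i$ is at least $\lambda$. Then each $T_i$, $i\in F$, contains the disc of radius $\lambda/32$ about the origin. By the scanning rule, the points $(x_i,y_i)$, $i\in F$, are $\lambda/32$-separated. They lie in a ball of bounded radius, so $|F|=O(1)$.

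It remains to derive a contradiction when the common area is less than $\lambda$. Say that two segments in $Q$ *cross well* if they are the diagonals of a convex quadrilateral in which any three vertices span a triangle of area at least $\lambda$. We use two observations.

(A) If a segment in $S_j$ and another segment cross well, then $\psi>\ell_j$ at both ends of the other segment. Otherwise $S_j$ would contain a triangle of area at least $\lambda$. In particular, a segment in $S_i$ and a segment in $S_j$ cannot cross well, since both $\ell_i>\ell_j$ and $\ell_j>\ell_i$ would hold at their intersection.

(B) If $[u_i,u_k]$, with $i,k\in F$, and $[v,v']$ cross well, then at their intersection the chord of $\psi$ over $[u_i,u_k]$ is strictly lower than the chord over $[v,v']$.

To prove (B), suppose the contrary. The affine function $\ell$ that equals $\psi$ at $u_i,u_k,v$ then satisfies $\ell(v')\ge\psi(v')$, so $\ell\ge\psi$ on the quadrilateral. The quadrilateral contains the disc of radius $\lambda/2$ about $(u_i+u_k)/2$. The points $x_i-y_k$ and $x_k-y_i$ equal $(u_i+u_k)/2\pm(m_i-m_k)$, so their grid triangles lie in this disc. At the vertices of these triangles we have $\varphi\le\psi\le\ell$. Hence the right side of (2) is at most $2\ell((u_i+u_k)/2)=\psi(u_i)+\psi(u_k)$, a contradiction.

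*The points $u_i$ lie near few lines.* Select points $u_i$, $i\in F$, greedily. The second must be at distance at least $s_2$ from the first, and each later one at distance at least $s_2$ from every line through two earlier ones. Any three selected points span area at least $\lambda$. If five were selected, four would be in convex position, and applying (B) to both diagonals would give a contradiction. So all the points lie within distance $s_2$ of at most six lines.

Take as horizontal axis a line that is within distance $s_2$ of $u_j$ for at least $|F|/6$ indices $j\in F$. By (N) and (1), there is a set $F'$ of at least $|F|/8$ of these indices such that each $S_j$, $j\in F'$, contains a segment
$$I_j=[u_j-e_j,u_j+e_j],$$
where $|e_j|\le1$ and the vertical component of $e_j$ is at least $s_0/4$.

*The points are spread along the line.* Let $j\in F'$ and $i\in F$ satisfy $|u_i-u_j|\le s_1$. We claim that $S_i$ lies within distance $s_0$ of the line through $I_j$. Otherwise (1) gives a segment $[u_i-e,u_i+e]\subseteq S_i$ with $|e|\le1$ and $|\det(e,e_j)|\ge s_0^2/16$. By Cramer's rule, $u_i-u_j=\mu e_j+\mu'e$ with $|\mu|,|\mu'|\le1/2$. This segment and $I_j$ then cross, and all four triangles have area at least $s_0^2/32\ge\lambda$. This contradicts (A).

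By (N), each $j\in F'$ has at most $|F|/24$ such indices $i$. We can therefore find $i,j,k\in F'$ whose points are pairwise more than $s_1$ apart, and we name them from left to right. Then
$$\det(u_j-u_i,e_j),\ \det(u_k-u_j,e_j)\ \ge\ s_0s_1/8-2s_2=6s_2,$$
while $|\det(u_k-u_i,u_j-u_i)|\le4s_2$. Thus $[u_i,u_k]$ and $I_j$ cross well. By (A), the chord of $\psi$ over $[u_i,u_k]$ is above $\ell_j$, whereas the chord over $I_j$ is not. This contradicts (B). □

*Proof of Proposition 2.1.* There are finitely many sets of cells. For each set that has a cover as in Lemma 2.2, fix one such cover, enlarged slightly to make it rational. This table depends only on $\gamma$.

Let $m=|X|+|Y|$. If $X$ and $Y$ lie on two parallel lines, the sorted matrix $A(y)+\varphi(x-y)$ is Monge, and we finish in $O(m\log m)$ time [1]. Otherwise $R-R$ contains two independent integer vectors. In the original coordinates we then have $\operatorname{area}R\ge1/2$, and $m=O(\operatorname{area}R)$ by Pick's theorem.

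In this second case, we compute $B^+$ and the live cells in $O(m\log^3m)$ time. Indeed, $\varphi^\pm$ are affine on $O(1)$ triangles. The condition that $x-y$ lies in a given triangle bounds three fixed linear forms of $y$. So a three-dimensional range tree for each triangle and each grid square of $Y$ gives all the required minima.

We then recurse on the points of $X$ and $Y$ in each block of the tabulated cover. For each $x$, we return the best of the recursive answers and the minimizer for $B^+(x)$.

A nonterminal call, together with its $O(1)$ terminal children, costs $O((\operatorname{area}R)^{1+\gamma})$. By Lemma 2.2, the sum of these quantities at least halves from one level to the next, which proves the bound. The depth is logarithmic and the coordinate changes come from a finite table, so they add only logarithmically many bits to the numbers. □

## 3 Convex Summaries of Price Intervals

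In this section, we represent the subsets of each price interval by a small convex polyhedron. Here and in Section 4, $\delta\le1/64$ is a power of two, there are at most $n$ items, and all prices are integers in $[1,n^2/\delta]$. Put $L=\lceil\log_2(n^3/\delta)\rceil+2$, and let $\eta$ be the largest power of two not exceeding $\delta/(32L)$. The notation $\tilde O$ hides powers of $L$.

The *roots* are the intervals $[2^j,2^{j+1})$ for $0\le j<L$. Halve each root repeatedly until the pieces, called *leaves*, have length $\delta2^j$. By an *interval* we mean a node $J=[t_J,t_J+\omega_J)$ of this forest. The forest has at most $L$ levels, and
$$\frac\delta2\le\frac{\omega_J}{t_J}\le1,\qquad\sum_J\frac{\omega_J}{t_J}\le L^2.\tag{3}$$
Leaves satisfy $\omega_J\le\delta t_J$.

Let $E_J$ be the set of items with price in $J$. Let $Z_J$ be the convex set of triples $(c,q,W)$ for which some $x\in[0,1]^{E_J}$ satisfies
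$$\sum_i x_i=c,\qquad\sum_i p_ix_i\ge q,\qquad\sum_i w_ix_i\le W.$$
A *summary* of $J$ is a finite set $V\subseteq Z_J$ that contains $(0,0,0)$ and whose triples have integer $c,W$ and $q\ge0$. It defines the convex function
$$\varphi_V(c,q)=\min\{W:(c,q',W)\in\operatorname{conv}V,\ q'\ge q\},$$
where $\min\emptyset=\infty$. If this value is finite, then $(c,q,\varphi_V(c,q))\in Z_J$.

A pair $(c,q)$, or a triple beginning with it, is *$\theta$-close* to a set $S$ if $\bigl|c-|S|\bigr|\le\theta|S|$ and $|q-p(S)|\le\theta p(S)$.

**Theorem 3.1.** *In $O(n\log n)+\tilde O(\delta^{-2(1+\gamma)})$ time, we can compute summaries $V_J$ of all intervals, of total size $\tilde O(\delta^{-2})$, with the following property. For every knapsack solution $S\subseteq E_J$, some $(c,q,W)\in V_J$ is $3\delta$-close to $S$ and has $W\le w(S)$.*

We first introduce an operation that will also drive the dynamic program. For a positive integer $\sigma$ and a power of two $\rho$, a *window* is a set
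$$\mathcal W=\{(k,P)\in\sigma\mathbb Z\times\rho\mathbb Z:\ 0\le k\le K,\ a\le P-kt\le b\},$$
where $K>0$ and $a<b$. Its *size* is $N=(K/\sigma+1)((b-a)/\rho+1)$.

Let $\mathcal L$ be a list of triples $(k,P,W)$ with nonnegative integer $W$. The operation $\mathrm{Extend}(\mathcal L,V,\mathcal W)$ first rounds each $k$ up to a multiple of $\sigma$ and each $P$ down to a multiple of $\rho$. It discards the rounded triples $(y,W)$ with $y\notin\mathcal W$. For each $x\in\mathcal W$, it then outputs
$$\Bigl(x,\ \bigl\lceil\min_{(y,W)}\{W+\varphi_V(x-y)\}\bigr\rceil\Bigr),$$
provided that the last entry is at most $C$. Each output carries a pointer to a minimizing input triple.

**Lemma 3.2.** *Extend takes $\tilde O(|\mathcal L|+|V|+N^{1+\gamma})$ time.*

*Proof.* A three-dimensional convex hull computation describes the epigraph of $\varphi_V$ by $O(|V|)$ affine inequalities $W\ge a_i(c,q)$ and $b_j(c,q)\le0$. Scale each $b_j$ so that its values on $\sigma\mathbb Z\times\rho\mathbb Z$ are integer multiples of $C+1$. The maximum of all $a_i$ and $b_j$ is a finite convex function. It equals $\varphi_V\ge0$ where $\varphi_V$ is finite, and exceeds $C$ at all other lattice points. Planar point location gives its value and a subgradient in logarithmic time.

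Keep the lightest input triple at each point, rescale the lattice to $\mathbb Z^2$, and apply Proposition 2.1. □

**Lemma 3.3.** *Let $V$ be a summary of $J$, let $(c,q,W)\in V$, and let $\bar p$ bound the prices in $E_J$. There is a nonnegative point $(c',q')\in\sigma\mathbb Z\times\rho\mathbb Z$ such that*
$$\varphi_V(c',q')\le W,\qquad0\le c-c'\le\sigma-1,\qquad0\le q-q'\le\bar p(\sigma-1)+\rho.$$

*Proof.* If $c=0$, take $(0,0)$. Otherwise let $c'=\sigma\lfloor c/\sigma\rfloor$, and round $qc'/c$ down to a multiple $q'$ of $\rho$. The claims follow from $(c'/c)(c,q,W)\in\operatorname{conv}V$ and $q\le\bar pc$. □

*Proof of Theorem 3.1.* We work upwards, and obtain $(2\delta+12j\eta)$-closeness at height $j$. This suffices because $12L\eta\le\delta$.

For a leaf $J$, take each integer $0\le c\le|E_J|$ with at most $\log_2(1/\delta)+1$ significant binary digits. Put $(c,ct_J,W)$ in $V_J$, where $W$ is the weight of the $c$ lightest items of $E_J$. Rounding $|S|$ down to such a $c$ gives a $2\delta$-close triple with $W\le w(S)$. After sorting, each leaf costs $\tilde O(1/\delta)$.

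Now let $J$ have children $J_1,J_2$, and let $t_0$ be the left end of its root. For each power of two $\kappa\in[1,2n]$, consider the window $\mathcal W$ given by
$$\sigma=\max\{1,\eta\kappa\},\quad\rho=\eta\kappa t_0,\quad0\le c\le2\kappa,\quad|q-ct_J|\le20\kappa\omega_J.$$
Starting from $\{(0,0,0)\}$, apply Extend on $\mathcal W$ with $V_{J_1}$ and then with $V_{J_2}$. Let $V_J$ consist of all resulting triples with $q\ge0$, over all $\kappa$. This is a summary of $J$. Each window has size $O(\eta^{-2}\omega_J/t_J)$, so (3) and Lemma 3.2 give the bounds on size and time.

Let $S\subseteq E_J$ be a nonempty knapsack solution, and choose $\kappa$ with $\kappa/2<|S|\le\kappa$. Take the triples for $S_i=S\cap E_{J_i}$, $i=1,2$, and round them by Lemma 3.3 to points $y_1,y_2$. Together these roundings lose at most $2\eta\kappa\le4\eta|S|$ in count and $6\eta\kappa t_0\le12\eta p(S)$ in price. Hence $y_1+y_2$ is as close to $S$ as required.

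The points $y_1$ and $y_1+y_2$ differ from $(|S_1|,p(S_1))$ and $(|S|,p(S))$, respectively, by at most $3\delta\kappa$ in count and $6\delta\kappa t_J$ in price. Both therefore satisfy $|q-ct_J|\le\kappa\omega_J+9\delta\kappa t_J\le19\kappa\omega_J$, and lie in $\mathcal W$. Since $w(S_1)$ and $w(S)$ are integers not exceeding $C$, the two operations assign these points weights at most $w(S_1)$ and $w(S)$. □

## 4 Dynamic Programming over Price Intervals

In this section, we give a procedure that approximately enforces any number of lower bounds on the values $p_{\le k}(X)$. A *demand* is a pair $(k,P)$ with integer $k\ge1$ and $P\ge0$. A set $X$ *meets* a finite set $\mathcal D$ of demands if $p_{\le k}(X)\ge P$ for all $(k,P)\in\mathcal D$.

**Theorem 4.1.** *Given the summaries and $\mathcal D$, Procedure Meet below runs in $\tilde O(|\mathcal D|+\delta^{-5(1+\gamma)/2})$ time. It returns a list $\mathcal F$ of $\tilde O(\delta^{-5/2})$ nonnegative pairs $(k,P)$, with integer $k$, such that the following hold.*

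(a) *For every knapsack solution $X$ that meets $\mathcal D$, some pair in $\mathcal F$ is $5\delta$-close to $X$.*

(b) *From any $(k,P)\in\mathcal F$, we can recover in $O(n)+\tilde O(1/\delta)$ time a knapsack solution $X$ with $|X|\le k$, $p(X)\ge(1-4\delta)P$, and $p_{\le k'}(X)\ge(1-17\delta)P'$ for all $(k',P')\in\mathcal D$.*

We use the standard description of sums of largest values by thresholds (see, e.g., [16]). For $t\ge0$, put
$$\ell_Y(t)=p(Y)-|Y|t,\qquad h_X(t)=\sum_{i\in X}\max\{p_i-t,0\}=\max_{Y\subseteq X}\ell_Y(t),$$
$$g(t)=\max\Bigl\{0,\ \max_{(k,P)\in\mathcal D}\bigl(P-(1+\delta)kt\bigr)\Bigr\}.$$
The function $g$ is convex and nonincreasing. If $X$ meets $\mathcal D$, then
$$h_X(t)\ge h_X((1+\delta)t)\ge g(t).\tag{4}$$
A triple $(k,P,W)$ *covers* a real interval if $(1+12\delta)P-kt\ge g(t)$ at both of its endpoints. By convexity, the inequality then holds throughout.

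Let $r=\lceil3L^3\delta^{-1/2}\rceil$, and let $\xi$ be the largest power of two not exceeding $\delta/(4r)$. A *configuration* for $J$ consists of powers of two $\kappa,\Pi,d\in[1,2^L]$ with $\kappa t_J\le2\Pi$, and one of the three types below. Its window has
$$\sigma=\max\{1,\eta d\},\qquad\rho=\xi\Pi,\qquad0\le k\le2\kappa,$$
and the further constraint shown in the table. There $[t',\tau')$ is the parent of $J$, and $\beta=2d\omega_J+10\delta\Pi$.

| Type | Requirements | Constraint |
|---|---|---|
| I | $d=\kappa$; $J$ is a root or $\delta\Pi\le4\omega_J$ | $0\le P\le2\Pi$ |
| II | $d<\kappa$; $J$ is not a root; $\delta\Pi\le8d\omega_J$ | $g(t')-\beta\le P-kt'\le g(t')+\beta$ |
| III | $d=\kappa$; $J$ is not a root | $\min\{g(\tau'),\Pi\}-\beta\le P-kt'\le\min\{g(t'),\Pi\}+\beta$ |

Informally, $\kappa$ and $\Pi$ estimate the count and price after processing $J$, and in types II and III, $d$ estimates the number of items taken from its parent.

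**Procedure Meet**$(\mathcal D)$

**Step 1:** For every endpoint $t$ of an interval, set $\mathcal L_t=\{(0,0,0)\}$.

**Step 2:** Process the intervals $J$ in nonincreasing order of right endpoint. For each configuration of $J$, with window $\mathcal W$, do the following.

- Let $\mathcal L$ consist of the triples in $\mathcal L_{t_J+\omega_J}$ that cover $J$.
- Let $V=V_J$ if $\omega_J\le\delta\Pi$, and $V=\{(0,0,0)\}$ otherwise.
- Append to $\mathcal L_{t_J}$ the triples of $\mathrm{Extend}(\mathcal L,V,\mathcal W)$ with $P\ge\Pi/4$.

**Step 3:** Return the pairs $(k,P)$ of the triples in $\mathcal L_1$ that cover $[0,1]$.

We begin with the running time.

**Lemma 4.2.** *The windows of all configurations have total size $\tilde O(\delta^{-5/2})$.*

*Proof.* Put $H=(\eta\xi)^{-1}=\tilde O(\delta^{-5/2})$, and note that $\beta\ge\rho$.

A type I window of a root has size $O(H)=O(H\omega_J/t_J)$. For any other type I window, $\kappa\le2\Pi/t_J\le8\omega_J/(\delta t_J)$, so its size is $O(\kappa/\xi)=O(H\omega_J/t_J)$.

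For type II we have $\beta=O(d\omega_J)$, so the size is
$$O\Bigl(\frac{\kappa}{\eta d}\cdot\frac{d\omega_J}{\xi\Pi}\Bigr)=O(H\omega_J/t_J).$$

For type III we have $\beta/\Pi=O(\omega_J/t_J)$ by (3). The size is thus $O(H(\omega_J/t_J+\Delta_J/\Pi))$, where
$$\Delta_J=\min\{g(t'),\Pi\}-\min\{g(\tau'),\Pi\}.$$
For fixed $\Pi$, the values $\Delta_J$ on one level of the forest sum to at most $2\Pi$, because $g$ is nonnegative and monotone.

Each interval has $O(L^3)$ configurations, so (3) completes the proof. □

The values of $g$ at all endpoints are obtained from one upper envelope of lines. Every stored triple and every summary is read $\tilde O(1)$ times. Lemmas 3.2 and 4.2 therefore give the bounds on time and size in Theorem 4.1.

We next turn to (a). Fix a knapsack solution $X$ that meets $\mathcal D$, and put
$$X_J^-=\{i\in X:p_i\ge t_J+\omega_J\},\quad X_J^+=\{i\in X:p_i\ge t_J\},\quad c_J=|X\cap E_J|.$$
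Call $J$ *critical* if at least one of the following holds:

(C1) $c_J\ge1$ and $\omega_J>\delta p(X_J^+)$;

(C2) $\ell_{X_J^-}(t_J)+\delta p(X_J^-)<g(t_J)$.

Since $g(t_J)\le h_X(t_J)\le\ell_{X_J^-}(t_J)+c_J\omega_J$, either condition implies
$$c_J\omega_J>\delta p(X_J^-).\tag{5}$$

**Lemma 4.3.** *Start with the roots, and repeatedly replace a critical interval by its two children. This produces a partition of $[1,2^L)$ into at most $r$ intervals, none of which is critical.*

*Proof.* A leaf has $\omega_J\le\delta t_J$, which excludes (C1). It also satisfies $\ell_{X_J^-}(t_J)\ge h_X(t_J+\omega_J)\ge g(t_J)$ by (4), which excludes (C2). So the process is well defined.

Consider one level below one root, and let $s\le1/\delta$ be its number of intervals. Prices in this root are at least $s\omega_J$. By (5), a critical $J$ on this level has $p(X_J^+)>(1+\delta s)p(X_J^-)$ and $p(X_J^+)\ge1$. As $p(X)\le2^L$ and $\log_2(1+\delta s)\ge\delta s$, the number of critical intervals on the level is at most
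$$\min\{s,\ 1+L/(\delta s)\}\le1+\sqrt{L/\delta}.$$
Hence there are at most $L+L^2(1+\sqrt{L/\delta})\le r$ parts. □

If $X=\emptyset$, then $g=0$ and the pair $(0,0)$ proves (a). Assume that $X\ne\emptyset$. Let $J_1,\dots,J_m$ be the parts with $X_J^+\neq\emptyset$, from right to left, and write
$$X_0=\emptyset,\quad X_j=X_{J_j}^+,\quad n_j=|X_j|,\quad\pi_j=p(X_j),\quad t_j=t_{J_j},\quad\omega_j=\omega_{J_j}.$$
In particular, $t_m=1$ and $X_m=X$.

We choose a configuration for each $J_j$. Let $\kappa_j$ and $\Pi_j$ be the least powers of two that are at least $n_j$ and $\pi_j$. Then $\kappa_jt_j\le2\pi_j\le2\Pi_j$.

- If $J_j$ is a root, use type I.
- If its parent satisfies (C1), then $2\omega_j>\delta\pi_j\ge\delta\Pi_j/2$, and we again use type I. In this case $\kappa_j\le8/\delta$, so $\sigma_j=1$.
- Otherwise its parent $J'=[t',\tau')$ satisfies (C2). Let $d_j$ be the least power of two that is at least $\min\{c_{J'},n_j\}$. Use type II if $d_j<\kappa_j$, and type III otherwise.

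The requirement of type II holds. Indeed, in that case $d_j\ge c_{J'}$, and (5) together with $\tau'\le2\omega_j/\delta$ gives $\pi_j\le p(X_{J'}^-)+c_{J'}\tau'\le4d_j\omega_j/\delta$.

Denote the chosen window by $\mathcal W_j$ and its spacings by $\sigma_j,\rho_j$. The next two lemmas show that these windows contain the states we need and that their lattices are fine enough.

**Lemma 4.4.** *Let $Y\in\{X_{j-1},X_j\}$. Every nonnegative $(k,P)\in\sigma_j\mathbb Z\times\rho_j\mathbb Z$ with $\bigl|k-|Y|\bigr|\le5\delta n_j$ and $|P-p(Y)|\le5\delta\pi_j$ belongs to $\mathcal W_j$.*

*Proof.* Clearly $k\le2\kappa_j$ and $P\le2\Pi_j$, which settles type I.

For the other types, put $Y_0=X_{J'}^-\subseteq Y$. The set $Y\setminus Y_0$ has at most $d_j$ items, all with price in $J'$. By (C2),
$$\ell_{Y_0}(t')\le\ell_Y(t')\le\ell_{Y_0}(t')+2d_j\omega_j<g(t')+2d_j\omega_j.$$
Also $\ell_Y(t')\le\Pi_j$. From (4) we obtain the two lower bounds
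$$\ell_{Y_0}(t')\ge h_X(\tau')\ge g(\tau'),\qquad \ell_{Y_0}(t')\ge h_X(t')-2c_{J'}\omega_j\ge g(t')-2c_{J'}\omega_j.$$
We use the first for type III and the second for type II, where $c_{J'}\le d_j$. Finally, $P-kt'$ differs from $\ell_Y(t')$ by at most $10\delta\Pi_j$, since $n_jt'\le\pi_j$. □

**Lemma 4.5.** *For every $j$,*
$$2\sum_{i\le j}(\sigma_i-1)\le\delta n_j,\qquad2\sum_{i\le j}t_i(\sigma_i-1)\le\delta\pi_j,\qquad2\sum_{i\le j}\rho_i\le\delta\pi_j.$$

*Proof.* The last inequality follows from $j\le r$ and $\rho_i\le2\xi\pi_j$.

For the others we use $\sigma_i-1\le\eta d_i$. Parts of type I that are not roots contribute nothing. Every $i\le j$ satisfies
$$d_i\le2n_j,\qquad d_it_i\le2\pi_j.\tag{6}$$
We apply (6) to the at most $L$ roots.

Now consider the parts of types II and III on one level. Each parent has at most two of them as children, and at most one of these parents is not contained in $[t_j,\infty)$. We apply (6) to its children. For a child of any other parent $J'$, we use $d_i\le2c_{J'}$ and $d_it_i\le4p(X\cap E_{J'})$. These parents are disjoint, and their items in $X$ belong to $X_j$. So the level contributes at most $8n_j$ to $\sum d_i$ and at most $12\pi_j$ to $\sum d_it_i$.

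The first two left sides are therefore at most $20\eta Ln_j$ and $28\eta L\pi_j$, and $\eta\le\delta/(32L)$. □

*Proof of Theorem 4.1 (a).* Take the triple of $V_{J_j}$ that Theorem 3.1 provides for $X_j\setminus X_{j-1}$. Round it by Lemma 3.3, with $\bar p=2t_j$, to a point $y_j$ of the lattice of $\mathcal W_j$. If $X_j=X_{j-1}$, then $y_j=(0,0)$.

Set $z_0=(0,0)$. Let $\hat z_{j-1}$ be $z_{j-1}$ rounded as in Extend for $\mathcal W_j$, and put $z_j=\hat z_{j-1}+y_j$. Up to step $j$, the summaries cause errors of at most $3\delta n_j$ in count and $3\delta\pi_j$ in price. By Lemma 4.5, all roundings add at most $\delta n_j$ and $2\delta\pi_j$. Hence $z_j$ is $5\delta$-close to $X_j$, and both $\hat z_{j-1}$ and $z_j$ lie in $\mathcal W_j$ by Lemma 4.4.

We show by induction that $\mathcal L_{t_j}$ contains a triple $(z_j,W)$ with $W\le w(X_j)$. The induction starts from $(0,0,0)$ at the right end of $J_1$. Write $z_{j-1}=(k,P)$ and $Y=X_{j-1}$. At either endpoint $t$ of $J_j$ we have $|Y|t\le p(Y)$. Since $(1+12\delta)(1-5\delta)\ge1+6\delta$,
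$$(1+12\delta)P-kt\ge\ell_Y(t)+\delta p(Y)\ge g(t).\tag{7}$$
The last inequality holds at the right endpoint by (4), and at the left endpoint because (C2) fails. So the previous triple covers $J_j$.

If $X_j\ne X_{j-1}$, the failure of (C1) gives $\omega_j\le\delta\Pi_j$, so the summary $V_{J_j}$ is used. In either case $\varphi_V(y_j)\le w(X_j\setminus X_{j-1})$. Extend therefore outputs $z_j$ with weight at most the integer $w(X_j)\le C$. Its price is at least $(1-5\delta)\pi_j\ge\Pi_j/4$, so it is stored.

Finally, $\ell_X=h_X$ on $[0,1]$. The computation (7) with $Y=X$ shows that the last triple covers $[0,1]$. □

For (b), we round the fractional choices by the familiar method of keeping only one variable fractional at a time (cf. [2]).

*Proof of Theorem 4.1 (b).* We now reuse the indices for an arbitrary run of the procedure. Follow the pointers from the given pair back to an initial triple. We obtain intervals $J_1,\dots,J_m$ that partition some $[1,\tau)$ from right to left, and triples $(k_j,P_j,W_j)$, $0\le j\le m$, starting at $(0,0,0)$. Step $j$ uses an increment $(c_j,q_j,W_j')\in Z_{J_j}$ with integer $c_j$. The directions of rounding give
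$$\sum_{i\le j}c_i\le k_j,\qquad\sum_{i\le j}q_i\ge P_j,\qquad\sum_{i\le m}W_i'\le C.$$

For each $j$, find an optimal vertex $x^j$ of
$$\min\Bigl\{w\cdot x:\ x\in[0,1]^{E_{J_j}},\ \sum_i x_i=c_j,\ p\cdot x\ge q_j\Bigr\}.$$
A linear program with two constraints besides the variable bounds can be solved in linear time [15]. The vertex is either integral or has exactly two fractional coordinates, which sum to one. In the latter case, it lies on a segment between two sets of size $c_j$ whose prices differ by at most $\omega_{J_j}$. This case occurs only if $V_{J_j}$ was used, and then $\omega_{J_j}\le4\delta P_j$ by Step 2. Put $F_j=\sum_{i\le j}p\cdot x^i$. This sequence is nondecreasing, and $F_j\ge P_j$.

Scan $j=1,\dots,m$. Whenever two of $x^1,\dots,x^j$ are fractional, move both along their segments so that their total price stays fixed. Choose the direction in which their total weight does not increase, and stop when one becomes integral. At the end, move the remaining fractional vector, if any, to the lighter end of its segment. The result is a knapsack solution $X$.

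Let $X_j$ be the part of $X$ in $J_1,\dots,J_j$. After stage $j$ of the scan, the first $j$ vectors have total price $F_j$, and at most one of them, say $x^i$, changes later. Its price falls by at most $4\delta P_i\le4\delta F_j$. Hence
$$|X_j|\le k_j,\qquad p(X_j)\ge(1-4\delta)P_j\qquad(0\le j\le m).\tag{8}$$
The case $j=m$ gives the first two claims.

The triples cover $J_1,\dots,J_m$ and $[0,1]$, and the test for the initial triple gives $g=0$ on $[\tau,\infty)$. So for every $t\ge0$, some $j$ satisfies $(1+12\delta)P_j-k_jt\ge g(t)$. With $\mu=(1-4\delta)/(1+12\delta)$, it follows from (8) that $h_X(\mu t)\ge\mu g(t)$ for all $t\ge0$.

Let $(k',P')\in\mathcal D$, and let $s$ be the $k'$th largest price in $X$, or $0$ if $|X|<k'$. Then
$$p_{\le k'}(X)=k's+h_X(s)\ge k's+\mu g(s/\mu)\ge\mu P'-\delta k's.$$
Since $k's\le p_{\le k'}(X)$, we conclude that $p_{\le k'}(X)\ge\mu P'/(1+\delta)\ge(1-17\delta)P'$. □

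## 5 Fully Polynomial Time Approximation Scheme

In this section, we assemble the scheme. One call of Meet without demands estimates all the values $f(k)$, and further calls search for the robustness.

**Scheme FastRobust**

**Input:** An instance $I=(E,p,w,C)$ and $0<\varepsilon<1$.

**Step 1:** (Rounding) Let $\delta$ be the largest power of two not exceeding $\varepsilon/64$. Put $p_i'=\lfloor p_i/N\rfloor$, where $N=\delta p_{\max}/n^2$ and $p_{\max}=\max_ip_i$. Delete the items with $p_i'=0$, and compute the summaries for the resulting instance $I'$.

**Step 2:** (Benchmark) Let $\mathcal F_0=\mathrm{Meet}(\emptyset)$. For $\alpha\in[0,1]$, define
$$\mathcal D_\alpha=\{(k,\ \alpha(1-4\delta)P):(k,P)\in\mathcal F_0,\ k\ge1\}.$$

**Step 3:** (Search) Start with $[\alpha_-,\alpha_+]=[0,1]$. While $\alpha_+-\alpha_->\delta/n$, call $\mathrm{Meet}(\mathcal D_\alpha)$ for the midpoint $\alpha$. Set $\alpha_-=\alpha$ if the returned list is nonempty, and $\alpha_+=\alpha$ otherwise.

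**Step 4:** (Recovery) Return a solution recovered from $\mathrm{Meet}(\mathcal D_{\alpha_-})$.

The list in Step 4 is nonempty even if $\alpha_-=0$, because the empty set meets $\mathcal D_0$. Our main result is the following.

**Theorem 5.1.** *For every fixed $\gamma>0$, Scheme FastRobust can be implemented deterministically with $O(n\log n+\varepsilon^{-5/2-\gamma})$ arithmetic operations. It returns a knapsack solution $X$ with $\alpha(X)\ge(1-\varepsilon)\alpha(I)$.*

The theorem follows from the next two lemmas.

**Lemma 5.2.** *The scheme runs in $O(n\log n+\varepsilon^{-5/2-\gamma})$ time.*

*Proof.* We may assume $\gamma<1$. Apply Theorems 3.1 and 4.1 with $\gamma/5$ in place of $\gamma$. The summaries are built once, Meet is called $O(L)$ times with $\tilde O(\delta^{-5/2})$ demands, and one solution is recovered. The total time is
$$O(n\log n)+\delta^{-5/2-\gamma/2}L^{O(1)}.$$
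If $\delta^{-3}\le\sqrt n$, the second term is $O(n)$. Otherwise $L=O(\log(1/\delta))$, and the second term is $O(\delta^{-5/2-\gamma})$. □

**Lemma 5.3.** *The returned solution $X$ satisfies $\alpha(X)\ge(1-\varepsilon)\alpha(I)$.*

*Proof.* Let $f'$ and $\alpha'$ refer to the rounded prices. For every set $Y$ and every $k$,
$$p_{\le k}(Y)-\delta p_{\max}/n\le Np'_{\le k}(Y)\le p_{\le k}(Y).$$
Since $f(k)\ge p_{\max}$, this gives $(1-\delta)f(k)\le Nf'(k)\le f(k)$, and hence
$$\alpha(X)\ge(1-\delta)\alpha'(X),\qquad\alpha(I')\ge\alpha(I)-\delta/n.\tag{9}$$

By Theorem 4.1 (b), every $(k,P)\in\mathcal F_0$ with $k\ge1$ satisfies $(1-4\delta)P\le f'(k)$. So a max-robust solution of $I'$ meets $\mathcal D_\alpha$ whenever $\alpha\le\alpha(I')$. By Theorem 4.1 (a), the search maintains $\alpha_+\ge\alpha(I')$. A most valuable item alone has robustness at least $1/n$. At termination we therefore have
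$$\alpha_-\ge\alpha(I)-2\delta/n\ge(1-2\delta)\alpha(I).\tag{10}$$

Fix $k\ge1$, and apply Theorem 4.1 (a) to an optimal solution of $I'$ with at most $k$ items. We obtain $(k',P)\in\mathcal F_0$ with $1\le k'\le(1+5\delta)k$ and $P\ge(1-5\delta)f'(k)$. By Theorem 4.1 (b),
$$p'_{\le k}(X)\ge\frac{p'_{\le k'}(X)}{1+5\delta}\ge\frac{(1-17\delta)(1-4\delta)(1-5\delta)}{1+5\delta}\,\alpha_-f'(k)\ge(1-31\delta)\,\alpha_-f'(k).$$
Together with (9) and (10), this gives $\alpha(X)\ge(1-34\delta)\alpha(I)\ge(1-\varepsilon)\alpha(I)$. □

When $\varepsilon$ is very small compared with $1/n$, it is faster to process the items singly, as in the decision procedure of [10], and to round the partial sums.

**Proposition 5.4.** *The guarantee of Theorem 5.1 can also be obtained in $O(n^3\varepsilon^{-1}\log^2(2n/\varepsilon))$ time.*

*Proof.* Omit the summaries, and replace Meet by the following procedure. Scan the items in nonincreasing order of price, keeping the least weight, if it is at most $C$, for each pair $(k,P)$ of count and price. When an item is added, round $P$ down to $\lceil\log_2(n/\delta)\rceil+1$ significant binary digits. Keep the new pair only if $P\ge(1-\delta)P'$ for all demands $(k,P')$. At the end, return the pairs with $P\ge(1-\delta)P'$ for all demands $(k',P')$ with $k'>k$.

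The roundings along any solution preserve at least a fraction $(1-\delta/n)^n\ge1-\delta$ of its price. Properties (a) and (b) of Theorem 4.1 therefore hold, and Lemma 5.3 applies unchanged. There are $O(n^2L/\delta)$ pairs, $n$ items, and $O(L)$ calls. □
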